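# The Algebraic Degree of Universal Formulas for Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal formula maps the coefficients of $N$ strictly compatible affine inequalities in $m$ inputs to an input that satisfies all of them. We ask how few branches such a formula can have. Branches are counted by the algebraic degree, which is two for Sontag's formula and at most the number of cases for a piecewise rational one. Let $R=\sum_{r=0}^m\binom Nr$. We prove that every locally bounded universal formula has degree at least $R/m$, and at least $R$ if $m\le2$ or $N\le3$. Neither smoothness nor optimality of the input is assumed. The same bound limits the number of neural networks with analytic activations, of any size, among which an exact and locally bounded controller must choose. Conversely, we give a real-analytic formula of degree at most $R$ that minimizes a strictly convex function and reduces to Sontag's formula for $N=1$. The formula of Mestres, Cortés and Sontag has degree at least $2^m\binom Nm$, and at least $2\cdot3^{N-1}$ when $m\ge N$. For $m\ge N$ its degree can therefore be lowered by an exponential factor, after which at most a factor $m$ remains to be gained.

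**Keywords:** Universal formula, control Lyapunov function, control barrier function, algebraic degree, neural network

## 1. Introduction

Stability, collision avoidance and actuator limits can all be expressed as state-dependent affine inequalities in the input of a control-affine system. One such inequality is solved by a formula with a single square root. For several inequalities, the available designs either solve an optimization problem or run through a long list of cases. It is then natural to ask how much of this complexity comes from the designs and how much from the task. This paper answers the question, up to a factor $m$, in terms of algebraic degree.

### 1.1. Literature Review

Sontag's formula [2] satisfies one control Lyapunov function (CLF) inequality, and quadratic programs (QPs) combine it with control barrier function (CBF) inequalities [3]. Mestres, Cortés and Sontag [1] obtain a smooth formula for any number of constraints as the minimizer of a strictly convex rational function, and approximate it by neural networks (NNs). Explicit formulas for particular families of constraints appear in [4, 5].

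Another line of work uses lists of candidates. The explicit QP controller of [6] has one rational expression per active set. HardNet [7] assumes linearly independent constraints. CAffNet [8] removes this assumption by testing $\sum_{r\le m}\binom Nr$ candidates, and CAffNet-Lite [9] shortens the list. All of these are upper bounds. To our knowledge, no lower bound growing with $N$ is known for the degree of an arbitrary universal formula.

Algebraic degree is a standard complexity measure for the solution of a *given* optimization problem [10, 11]. Here any feasible point is acceptable, so a lower bound must cover every selection. We borrow three ideas.

- Certain products of powers of linear and quadratic forms have one critical point in each region of a hyperplane arrangement [12, 13, 14]. Our upper bound is an instance of this fact.
- Comparing leading terms across orthants is the idea behind the fan obstructions to separating semialgebraic sets [15, 16].
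- The arrangement in Lemma 4.2 is a higher-dimensional version of that of Füredi and Palásti [17], counted with the subset-sum argument of Graham and Sloane [18].

#### Statement of Contributions

Define

$$R(N,m)=\sum_{r=0}^m\binom Nr,\qquad L(N,m)=\sum_{r=0}^{\min\{m,2\}}\binom Nr+\sum_{r=3}^m\left\lceil\frac1r\binom Nr\right\rceil .$$

Then $L\ge R/m$, and $L=R$ if $m\le2$ or $N\le3$.

Our main contribution is that every locally bounded universal formula has degree at least $L(N,m)$ (Theorem 4.3). Second, a geometric-mean variant of the objective of [1] has a real-analytic minimizer of degree at most $R(N,m)$ (Theorem 3.2). For all $N$ and $m$, the value $R(N,m)$ is the exact optimum among continuous strict formulas that are invariant under positive rescaling of each constraint (Proposition 4.5). Third, the formula of [1] has strictly larger degree for every $N\ge2$, and exponentially larger degree for $m\ge N$ (Theorem 5.1). Section 6 draws the consequences for NNs.

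#### Notation

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. Analytic means real analytic. Constraint data are $p=(A_i,B_i)_{i\in[N]}$, with $A_i\in\mathbb R$ and $B_i=(B_{i,1},\dots,B_{i,m})\in\mathbb R^m$. We call $(A_i,B_i)$ the $i$th row and put $\ell_i(u)=A_i+B_i^\top u$. For $t\in\mathbb R^N$, the data $t\cdot p$ have rows $t_i(A_i,B_i)$. Recall that $N$ hyperplanes cut $\mathbb R^m$ into at most $R(N,m)$ open regions, with equality in general position.

## 2. Problem Statement

For a system $\dot x=f(x)+g(x)u$, CLFs and CBFs impose inequalities $a_i(x)+b_i(x)^\top u<0$. As in [1], let

$$\mathcal K_p=\{u\in\mathbb R^m:\ell_i(u)<0\ \ \forall i\in[N]\},\qquad \mathcal P=\{p:\mathcal K_p\ne\emptyset\}.$$

The set $\mathcal P$ is open and connected. A map $k$ on $\mathcal P$ yields a feedback for every system by substituting $A_i=a_i(x)$ and $B_i=b_i(x)$.

Let $\Omega$ be an open convex set of data, by default the whole space. A map $k:\mathcal P\cap\Omega\to\mathbb R^m$ is *admissible* if $\ell_i(k(p))\le0$ for all $i$ and $p$. It is a *universal formula* if it is also locally bounded, and it is *strict* if $k(p)\in\mathcal K_p$ for all $p$.

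A *relation* among polynomials $\phi_1,\dots,\phi_D\in\mathbb R[u]$ along $k$ is an identity

$$\sum_{a=1}^D\gamma_a(p)\,\phi_a(k(p))=0\qquad\text{for all }p\in\mathcal P\cap\Omega, \tag{1}$$

in which not all $\gamma_a$ vanish identically. The *degree* $\deg k$ is the supremum of the sizes of families that admit no relation with polynomial $\gamma_a$.

A family is *independent* along $k$ if it admits no relation even with $\gamma_a$ analytic on $\Omega$. The supremum of the sizes of independent families is $\deg_\Omega k$. Clearly $\deg_\Omega k\le\deg k$. Independence *on a linear subspace* $E$ of data is defined in the same way, with $\Omega\cap E$ in place of $\Omega$.

**Example 2.1** *(Finitely many cases):* Suppose that, outside the zero set of a nonzero polynomial $\Delta$, the value $k(p)$ is always given by one of $D$ rational maps $k^{(1)},\dots,k^{(D)}$. The rule that chooses among them is arbitrary. For any $D+1$ polynomials $\phi_a$, the vectors $(\phi_a(k^{(1)}),\dots,\phi_a(k^{(D)}))\in\mathbb R(p)^D$ are linearly dependent. Multiplying by $\Delta$ and by all denominators gives a relation, so $\deg k\le D$.

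The same argument gives $\deg_\Omega k\le D$ when $\Delta$ is analytic on $\Omega$ and the candidates are quotients of analytic functions. The minimum-norm QP controller is a universal formula with $R(N,m)$ rational candidates, one for each active set of size at most $m$. •

**Example 2.2** *(One root of a polynomial):* Let $y(p)$ be a root of a polynomial of degree $D$ with coefficients in $\mathbb R[p]$. If the entries of $k$ are polynomials in $y$ over $\mathbb R(p)$, reduction modulo that polynomial shows that $\deg k\le D$. In general, for $k$ analytic and semialgebraic on $\mathcal P$, $\deg k$ is the usual algebraic degree $[\mathbb R(p,k):\mathbb R(p)]$. •

**Problem 1.** Determine the least degree of a universal formula for $N$ constraints and $m$ inputs.

## 3. A Universal Formula with One Branch per Region

The formula $k^*$ of [1] is the minimizer over $\mathcal K_p$ of

$$J_p(u)=-\sum_{i=1}^N\frac{\|B_i\|^2+\|u\|^2}{2\,\ell_i(u)}.$$

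We use instead the geometric mean of the slacks:

$$G_p(u)=\frac{\beta+\|u\|^2}{2\,\Gamma_p(u)},\qquad \Gamma_p(u)=\prod_{i=1}^N(-\ell_i(u))^{1/N},\qquad \beta=\frac1N\sum_{i=1}^N\|B_i\|^2 .$$

For $N=1$ we have $G_p=J_p$, and the minimizer is Sontag's formula. Everything in this section also holds with $\beta=1$.

**Proposition 3.1** *(Strict convexity and analyticity):* For $p\in\mathcal P$, the function $G_p$ has a positive definite Hessian on $\mathcal K_p$ and a unique minimizer $k^\circ(p)\in\mathcal K_p$. The map $k^\circ$ is analytic on $\mathcal P$.

*Proof.* Given $v\neq0$, let $\rho_i=B_i^\top v/\ell_i(u)$. Let $\bar\rho$ and $V\ge0$ be the mean and the variance of $\rho_1,\dots,\rho_N$. Differentiating twice gives

$$2\,\Gamma_p\; v^\top\nabla^2G_p\,v=2\|v-\bar\rho u\|^2+2\beta\bar\rho^2+(\beta+\|u\|^2)V. \tag{2}$$

If $\bar\rho=0$, the first term is positive. Otherwise some $B_i\ne0$, so $\beta>0$ and the second term is positive.

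If $\beta>0$, then $G_p$ tends to infinity at the boundary of $\mathcal K_p$, and also at infinity because $\Gamma_p=O(1+\|u\|)$. If $\beta=0$, then $\mathcal K_p=\mathbb R^m$ and the minimizer is $0$. Analyticity follows from the implicit function theorem. ∎

**Theorem 3.2** *(Upper bound):* The strict universal formula $k^\circ$ satisfies $\deg k^\circ\le R(N,m)$.

*Proof.* The point $k^\circ(p)$ solves

$$2u=\frac{\beta+u^\top u}{N}\sum_{i=1}^N\frac{B_i}{\ell_i(u)},\qquad \prod_{i=1}^N\ell_i(u)\ne0. \tag{3}$$

• *Counting complex solutions.* Let $p$ be real with $\beta>0$, and let $u\in\mathbb C^m$ solve (3). Then $\beta+u^\top u\ne0$, since otherwise (3) gives $u=0$ and hence $\beta=0$. Choose $z_0\in\mathbb C$ with $z_0^2(\beta+u^\top u)=1$ and put $z=z_0(1,u)$. Let $c_0=(1,0,\dots,0)$, $c_i=(A_i,B_i)$ and $\Theta=\operatorname{diag}(\beta,1,\dots,1)$. Then

$$2\Theta z=\frac{c_0}{c_0^\top z}+\frac1N\sum_{i=1}^N\frac{c_i}{c_i^\top z}.$$

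Indeed, the last $m$ coordinates agree by (3). The first agrees because both sides have product $2$ with $z^\top$.

Take imaginary parts and multiply by $y^\top$, where $y=\operatorname{Im}z$. This shows that $2y^\top\Theta y$ is a combination of the numbers $(c_i^\top y)^2$ with negative coefficients. Hence $y=0$ and $u$ is real.

Thus $u$ is a critical point of $G_{\sigma\cdot p}$, where $\sigma\in\{\pm1\}^N$ is determined by $u\in\mathcal K_{\sigma\cdot p}$. By Proposition 3.1, each region contains at most one solution. So (3) has at most $R=R(N,m)$ complex solutions.

• *Bounding the degree.* The complex data for which (3) has more than $R$ solutions form a constructible set. It misses a Zariski dense set, so it lies in a proper subvariety. Hence (3) has at most $R$ solutions over the algebraic closure of $\mathbb R(p)$, and its reduced coordinate ring has dimension at most $R$ over $\mathbb R(p)$.

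Any $R+1$ polynomials therefore have a nontrivial $\mathbb R(p)$-linear combination that is nilpotent modulo (3). Clearing denominators and substituting $u=k^\circ(p)$ gives a relation. ∎

## 4. A Lower Bound for an Arbitrary Number of Affine Constraints

Our first lemma shows that the coefficients of a relation cannot tell, to leading order, which side of each hyperplane is feasible. Fix reals $w_1>\dots>w_N>0$ that are linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^N$ and $s>0$, let $t(\sigma,s)=(\sigma_is^{w_i})_{i\in[N]}$.

**Lemma 4.1** *(Leading term):* Let $0\in\Omega$, and let $E$ be a linear subspace with $t\cdot E\subset E$ for all $t$. Let $\gamma:\Omega\cap E\to\mathbb R^D$ be analytic and not identically zero. There are $\nu\in\mathbb Z_{\ge0}^N$ and a nonzero polynomial map $\bar\gamma$ on $E$, with $\bar\gamma(t\cdot p)=t^\nu\bar\gamma(p)$, such that for all $p\in E$ and all $\sigma$,

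$$\lim_{s\to0^+}s^{-w^\top\nu}\,\gamma(t(\sigma,s)\cdot p)=\sigma^\nu\,\bar\gamma(p).$$

*Proof.* Group the Taylor series at $0$ by its degree in each row. This gives $\gamma(t\cdot p)=\sum_\nu t^\nu\gamma_\nu(p)$, which converges absolutely for small $t$. Some $\gamma_\nu$ is nonzero because $\Omega\cap E$ is connected. Among these $\nu$, exactly one minimizes $w^\top\nu$. Take $\bar\gamma=\gamma_\nu$ and use dominated convergence. ∎

Next we construct polynomials no nontrivial combination of which vanishes somewhere in every region. For $1\le r\le j$, define

$$d_{1,j}=1,\qquad d_{2,j}=j-1,\qquad d_{r,j}=\left\lceil\frac1r\binom{j-1}{r-1}\right\rceil\quad(r\ge3).$$

Put $d_{r,j}=0$ for $j<r$. Use coordinates $z=(z_0,\dots,z_{r-1})$ on $\mathbb R^r$, and let $\lambda_0(z)=z_0$. Given a tuple $\lambda=(\lambda_1,\dots,\lambda_j)$ of linear forms, a *chamber* is the closure of a component of $\{\lambda_0\lambda_1\cdots\lambda_{j-1}\ne0\}$. The last form $\lambda_j$ is not used in defining chambers.

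**Lemma 4.2** *(A chamber without zeros):* Let $1\le r\le j$ and $d=d_{r,j}$. There are homogeneous polynomials $\psi_1,\dots,\psi_d$ on $\mathbb R^r$, of a common degree, with the following property. For every nonzero polynomial map $\lambda\mapsto\bar\gamma(\lambda)\in\mathbb R^d$, there are a tuple $\lambda$ and a chamber $C\subset\{z_0\ge0\}$ such that, on $C\setminus\{0\}$:

- $\lambda_j$ has a constant nonzero sign;
- $\Psi_\lambda=\sum_b\bar\gamma_b(\lambda)\psi_b$ has no zero.

*Proof.* We may replace $C$ by $-C$, so the condition $z_0\ge0$ is no restriction. For $r=1$, take $\psi_1=1$ and a generic $\lambda$.

• *The case $r=2$.* Let the $\psi_b$ be the $j-1$ monomials of degree $j-2$. Use the projective coordinate $z_1/z_0$, in which $\lambda_i$ has a zero $x_i$ and $x_0=\infty$. Let $Z$ be the set of $i\in\{0,\dots,j-1\}$ such that $\Psi_\lambda$ vanishes at $x_i$ identically in $\lambda$. For generic $\lambda$, the form $\Psi_\lambda$ is nonzero and does not vanish at $x_i$ for $i\in\{0,\dots,j-1\}\setminus Z$. In particular, $|Z|\le j-2$.

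Every ordering of $x_1,\dots,x_j$ occurs on an open set of tuples. Choose a generic $\lambda$ for which $x_j$ is smallest and the $j-|Z|$ points $x_i$ with $i\notin Z$, $i<j$, are consecutive in $(x_j,\infty]$. They bound $j-|Z|-1$ closed intervals, each of which is a chamber avoiding $x_j$.

If $\Psi_\lambda$ had a zero in each interval, these zeros would be interior. Together with those indexed by $Z$, they would give $j-1$ distinct zeros of a nonzero binary form of degree $j-2$. This is impossible.

• *The case $r\ge3$: a degenerate arrangement.* Put $\theta_i=\pi i/j$ for $i=0,\dots,j-1$. By pigeonhole, there are a residue $n$ and a family $\mathcal T$ of $d=\lceil\binom jr/j\rceil$ subsets $T\subset\{0,\dots,j-1\}$ with $|T|=r$ and $\sum_{i\in T}i\equiv n\pmod j$.

For a real form $F$ of degree $r$ in $(\cos\theta,\sin\theta)$, let $\tau(F)\in\mathbb C$ be its coefficient of $e^{\mathrm ir\theta}$. Define

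$$W=\{F:\tau(F)\in\mathbb R\,(2\mathrm i)^{-r}e^{-\mathrm i\pi n/j}\},$$

a space of dimension $r$. Let $\lambda_i^0(F)=F(\theta_i)$.

Any $r-1$ of the $\lambda_i^0$ are independent on $W$. Indeed, the forms vanishing at $\theta_i$ for all $i$ in a set $S$ of size $r-1$ are

$$(a\cos\theta+b\sin\theta)\prod_{i\in S}\sin(\theta-\theta_i),\qquad a,b\in\mathbb R.$$

The map $\tau$ sends this plane bijectively onto $\mathbb C$, so the plane meets $W$ in a line. Identify $W$ with $\mathbb R^r$ so that $\lambda^0_0=z_0$.

For $T\in\mathcal T$, the form $F_T=\prod_{i\in T}\sin(\theta-\theta_i)$ has $\tau(F_T)=(2\mathrm i)^{-r}e^{-\mathrm i\sum_{i\in T}\theta_i}$, so it lies in $W$. Moreover, $\lambda_i^0(F_T)=0$ exactly when $i\in T$. The $F_T$ are therefore pairwise nonproportional. Choose a linear form $\lambda_j^0$ that vanishes at none of them.

Let $\psi_T$ be a product of $d-1$ linear forms that vanishes at $F_{T'}$ for all $T'\ne T$, but not at $F_T$. Choose a closed convex pointed cone $U_T$, with $F_T$ in its interior, such that on $U_T\setminus\{0\}$

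$$|\psi_T|>\sum_{T'\ne T}|\psi_{T'}|,\qquad \lambda_i^0\ne0\ \text{ for } i\in\{0,\dots,j\}\setminus T. \tag{4}$$

• *The case $r\ge3$: perturbation.* Choose $\lambda$ close to $\lambda^0$ such that $\bar\gamma(\lambda)\ne0$ and any $r$ of $\lambda_0,\dots,\lambda_{j-1}$ are independent. These conditions are generic. If $\lambda$ is close enough, (4) persists. Also, for each $T\in\mathcal T$ and $i\in T$, the common kernel of the $\lambda_{i'}$ with $i'\in T\setminus\{i\}$ is spanned by a vector $v_{T,i}\in U_T$.

The cone $C_T$ generated by these $r$ vectors is an orthant in the coordinates $(\lambda_i)_{i\in T}$. It lies in $U_T$, so it is a chamber on which $\lambda_j$ has constant sign. Choose $T$ that maximizes $|\bar\gamma_T(\lambda)|$. By (4), $\Psi_\lambda$ has no zero on $C_T\setminus\{0\}$. ∎

To prove the main result, we send the entries of the $B_i$ to zero one at a time. At each step, some branches stay bounded and serve the smaller problem, while at least $d_{r,j}$ others escape to infinity.

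We use one elementary fact. Let $E'=\{\xi=0\}$ be a hyperplane of a subspace $E$, and let $0\in\Omega$. Finitely many analytic functions on $\Omega\cap E$, not all zero, can be divided by a common power of $\xi$ so that they remain analytic and do not all vanish identically on $\Omega\cap E'$.

**Theorem 4.3** *(Lower bound):* Let $0\in\Omega$. Every universal formula $k$ on $\mathcal P\cap\Omega$ satisfies

$$\deg k\ \ge\ \deg_\Omega k\ \ge\ L(N,m).$$

Consequently, the least degree of a universal formula lies between $R(N,m)/m$ and $R(N,m)$. It equals $R(N,m)$ if $m\le2$ or $N\le3$.

*Proof.* For $r\in[m]$ and $0\le j\le N$, let $E_{r,j}$ be the subspace on which $B_{i,l}=0$ for all $i$ and all $l>r$, and $B_{1,r}=\dots=B_{j,r}=0$. These subspaces form a chain

$$E_{m,0}\supset E_{m,1}\supset\dots\supset E_{m,N}=E_{m-1,0}\supset\dots\supset E_{1,N}$$

from the whole space to $\{B_1=\dots=B_N=0\}$. On the last one, the constant $1$ is independent along any map, because $\mathcal P\cap\Omega\cap E_{1,N}$ is nonempty and relatively open.

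We show that each step from $E'=E_{r,j}$ up to $E=E_{r,j-1}$ adds $d_{r,j}$ independent polynomials. Since $\sum_{j\le N}\binom{j-1}{r-1}=\binom Nr$, the total $1+\sum_{r,j}d_{r,j}$ is at least $L(N,m)$. The last assertions then follow from Theorem 3.2.

• *The induction step.* Let $k$ be admissible and locally bounded on $\mathcal P\cap\Omega\cap E$. For $p\in E'$, let $p_\epsilon\in E$ be obtained by setting $B_{j,r}=-\epsilon$. For $p\in\mathcal P\cap\Omega\cap E'$, let $k'(p)$ be any limit point of $k(p_\epsilon)$ as $\epsilon\to0^+$. The map $k'$ is admissible and locally bounded.

Let $\phi_1,\dots,\phi_D$ be independent along $k'$ on $E'$. Choose an integer $M$ with $2M>\max_a\deg\phi_a$. With the $\psi_b$ of Lemma 4.2 (none if $j<r$), define

$$\chi_b(u)=(1+\|u\|^2)^M\,\psi_b(1,u_1,\dots,u_{r-1}).$$

We claim that the $\phi_a$ and $\chi_b$ together are independent along $k$ on $E$. Suppose instead that there is a relation

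$$\sum_a\alpha_a(p)\phi_a(k(p))+\sum_b\gamma_b(p)\chi_b(k(p))=0. \tag{5}$$

After dividing by a power of $B_{j,r}$, we may assume that the coefficients do not all vanish identically on $\Omega\cap E'$. Equation (5) still holds wherever $B_{j,r}\ne0$.

• *Bounded branches.* Suppose that all $\gamma_b$ vanish on $\Omega\cap E'$. Passing to the limit in (5) along the sequences that define $k'$ gives a relation among the $\phi_a$ along $k'$. This is a contradiction.

• *Escaping branches.* Otherwise, apply Lemma 4.1 to $\gamma=(\gamma_b)$ on $E'$, and obtain $\bar\gamma$. Fix rows $j+1,\dots,N$ of $p\in E'$, with $B_{i,r}\ne0$, so that $\bar\gamma$ remains a nonzero polynomial map of the first $j$ rows. Those rows are arbitrary linear forms

$$\lambda_i(z)=A_iz_0+\sum_{l<r}B_{i,l}z_l$$

on $\mathbb R^r$. Choose them, together with a chamber $C$, by Lemma 4.2. Then choose $\sigma$ so that

$$\sigma_i\lambda_i\le0\text{ on }C\ \ (i<j),\qquad \sigma_j\lambda_j>0\text{ on }C\setminus\{0\},\qquad \sigma_iB_{i,r}<0\ \ (i>j).$$

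By Lemma 4.1 and compactness, for small $s$ the point $\bar p=t(\sigma,s)\cdot p$ lies in $\Omega\cap E'$ and $\Psi=\sum_b\gamma_b(\bar p)\psi_b$ has no zero on $C\setminus\{0\}$. Fix such an $s$.

For small $\epsilon>0$, we have $\bar p_\epsilon\in\mathcal P\cap\Omega$. To see feasibility, take $(1,u_1,\dots,u_{r-1})$ in the interior of $C$ and $u_r$ large.

Now let $u=k(\bar p_\epsilon)$ and $z=(1,u_1,\dots,u_{r-1})$. The first $j-1$ constraints give $z\in C$. The $j$th gives

$$\epsilon u_r\ge s^{w_j}\sigma_j\lambda_j(z)\ge c\|z\|\ge c,$$

with $c>0$ independent of $\epsilon$. Hence $\|u\|\to\infty$ as $\epsilon\to0^+$.

Divide (5), evaluated at $\bar p_\epsilon$, by $(1+\|u\|^2)^M\|z\|^e$, where $e$ is the degree of the $\psi_b$. The first sum tends to zero, and so $\sum_b\gamma_b(\bar p_\epsilon)\psi_b(z/\|z\|)\to0$. Any limit point of $z/\|z\|$ is then a zero of $\Psi$ in $C\setminus\{0\}$, a contradiction. ∎

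Under a natural invariance, the factor $m$ disappears. We need a restriction lemma, which is also used in Section 5.

**Lemma 4.4** *(Restriction):* Let $k$ be continuous on $\mathcal P$. Polynomials that are independent along $k$ on a linear subspace $E$ are independent along $k$.

*Proof.* Descend from the whole space to $E$ through a chain of hyperplanes. At each step, divide the coefficients of a relation by a power of the defining linear form. By continuity, the result restricts to a relation on the hyperplane. ∎

**Proposition 4.5** *(Scale-invariant formulas):* Let $k$ be a continuous strict universal formula on $\mathcal P$ with $k(t\cdot p)=k(p)$ for all $t\in\mathbb R^N_{>0}$. Then $\deg k\ge R(N,m)$. Equality holds for $k^\circ$ with $\beta=1$.

*Proof.* Take $p$ whose hyperplanes are in general position. There are $R(N,m)$ sign vectors $\sigma$ with $\sigma\cdot p\in\mathcal P$. The points $k(\sigma\cdot p)$ lie in distinct open regions, so there are polynomials with $\phi_\sigma(k(\sigma'\cdot p))=\delta_{\sigma\sigma'}$.

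On $E=\{t\cdot p:t\in\mathbb R^N\}$, identity (1) forces $\gamma_\sigma=0$ on the orthant of $t$ with signs $\sigma$, and hence everywhere. Lemma 4.4 gives the bound. With $\beta=1$, a positive rescaling of the rows multiplies $G_p$ by a constant, so $k^\circ$ is invariant. ∎

## 5. The Degree of the Formula of Mestres, Cortés and Sontag

We now compare $k^*$ with the optimum. From [1, Proposition 3.1 and Lemma 3.2] we use that $J_p$ is strictly convex on $\mathcal K_p$ and that its minimizer $k^*$ is smooth on $\mathcal P$.

**Theorem 5.1** *(Degree of $k^*$):* For all $N,m\ge1$,

$$\deg k^*\ \ge\ Q(N,m):=\sum_{j=0}^{m-1}2^{j+1}\binom{N-1}{j}+2^m\binom{N-1}{m}.$$

In particular, $\deg k^*\ge2^m\binom Nm$, and $\deg k^*\ge2\cdot3^{N-1}$ if $m\ge N$. Moreover, $\deg k^*>R(N,m)$ if $N\ge2$.

*Proof.* Take $p$ whose hyperplanes are in general position, with all $A_i\ne0$. Let $h(u)=\|u\|^2/|\ell_1(u)|$. Computation (2), with $N=1$ and $\beta=0$, shows that $h$ has a positive definite Hessian where $\ell_1\ne0$. Indeed, $v=\bar\rho u\ne0$ would force $A_1=0$.

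• *Limit points.* Let $S\subset\{2,\dots,N\}$ with $|S|\le m$. The set $\{\ell_i=0\ \forall i\in S,\ \ell_1\ne0\}$ has two components if $|S|<m$, and one if $|S|=m$. On each component, $h$ tends to infinity at the boundary and at infinity, so it has a unique minimizer $c$. Write $S_c=S$.

The point $c$ does not depend on $A_i$ for $i\notin S\cup\{1\}$. For almost every $p$ we therefore have $\ell_i(c)\ne0$ for all $c$ and all $i\notin S_c$. Fix such a $p$. The points $c$ are then distinct. There are $R(N,m)$ of them, and $\sum_c2^{|S_c|}=Q(N,m)$.

At $c$ we have $\nabla h(c)+\sum_{i\in S}\mu_iB_i=0$. Each $\mu_i$ is nonzero. Otherwise $c$ would also be a minimizer for $S\setminus\{i\}$, although $\ell_i(c)=0$.

• *Asymptotics of $k^*$.* Fix $c$ and let $S=S_c$. Choose $\sigma$ with $\sigma_i\mu_i>0$ for $i\in S$ and $\sigma_i\ell_i(c)<0$ for $i\notin S$. In this step, $\ell_i$, $B_i$ and $\mu_i$ refer to $\sigma\cdot p$. Put

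$$t_i=s^{w_i},\qquad \eta_i=\sqrt{t_1/t_i}\ \ (i\ge2),\qquad q_i=t_i^2\|B_i\|^2+\|u\|^2.$$

For $i\in S$, introduce unknowns $y_i$ by $\ell_i(u)=-\eta_iy_i$. The critical equation of $2t_1J_{t(\sigma,s)\cdot p}$ becomes

$$-\nabla\frac{q_1}{\ell_1}+\sum_{i\in S}\Big(\frac{q_iB_i}{y_i^2}+\frac{2\eta_iu}{y_i}\Big)-\sum_{i\notin S\cup\{1\}}\eta_i^2\,\nabla\frac{q_i}{\ell_i}=0,\qquad \ell_i(u)+\eta_iy_i=0\ \ (i\in S).$$

At $t=0$ and $\eta=0$, this is the Lagrange system of $c$, with $\mu_i=\|u\|^2/y_i^2$. Note that $c\neq0$ if $S\neq\emptyset$. The Jacobian is nonsingular, because $\nabla^2h$ is positive definite and the $B_i$, $i\in S$, are independent.

The implicit function theorem gives a solution with $y_i\to\|c\|/\sqrt{\mu_i}>0$ as $s\to0^+$. This solution is strictly feasible, so it is the minimizer. Thus $u=k^*(t(\sigma,s)\cdot p)$ satisfies

$$u=c+O(s^\kappa),\qquad |\ell_i(u)|\asymp s^{(w_1-w_i)/2}\quad(i\in S), \tag{6}$$

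where $\kappa>0$ depends only on $w$.

• *Independent polynomials.* Choose polynomials with $\phi_c(c')=\delta_{cc'}$, and an integer $M$ with $M\kappa>mw_1/2$. Consider the $Q(N,m)$ polynomials

$$\phi_c^M\prod_{i\in I}\ell_i,\qquad I\subset S_c.$$

Suppose that they satisfy a relation on $E=\{t\cdot p:t\in\mathbb R^N\}$, with coefficients $\gamma_{c,I}$. By Lemma 4.1, each nonzero coefficient has exact order $s^{\omega_{c,I}}$ along $t(\sigma,s)\cdot p$. Here $\omega_{c,I}$ is an integer combination of the $w_i$ that does not depend on $\sigma$.

Choose $c$ attaining the least exponent $\omega$, and follow the curve in (6) for this $c$. The nonzero terms belonging to $c$ have exact orders

$$\omega_{c,I}+\tfrac12\sum_{i\in I}(w_1-w_i).$$

These orders are distinct, since for $i\ge2$ the coefficient of $w_i$ is a noninteger exactly when $i\in I$. The least of them is at most $\omega+mw_1/2$. All terms belonging to other points are $O(s^{\omega+M\kappa})$. So the sum cannot vanish, and Lemma 4.4 gives $\deg k^*\ge Q(N,m)$.

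The remaining claims follow from Pascal's rule, the binomial theorem, and the fact that some $S_c$ is nonempty when $N\ge2$. ∎

Table 1 includes the two cases simulated in [1], namely $N=m=2$ and $N=m=10$.

| $(N,m)$ | Any universal formula | $k^\circ$ | $k^*$ |
|---|---|---|---|
| $(2,2)$ | $\ge4$ | $4$ | $\ge6$ |
| $(3,3)$ | $\ge8$ | $8$ | $\ge18$ |
| $(20,2)$ | $\ge211$ | $211$ | $\ge762$ |
| $(10,10)$ | $\ge262$ | $\le1024$ | $\ge39366$ |

*Table 1: Degrees given by Theorems 3.2, 4.3 and 5.1.*

## 6. Consequences for Neural Network Controllers

Theorem 4.3 allows analytic coefficients, so it applies to NNs of any size. Call a map an *analytic candidate* if its entries are obtained by arithmetic operations, including division, from $p$ and from the outputs of finitely many NNs with input $p$. The activations must be analytic on $\mathbb R$, as SiLU, tanh and softplus are.

**Corollary 6.1** *(Number of candidates):* Let $0\in\Omega$, and let $k$ be a universal formula on $\mathcal P\cap\Omega$. Suppose that, outside the zero set of a nonzero analytic function, $k(p)$ is always the value of one of $H$ analytic candidates, chosen by an arbitrary rule. Then $H\ge L(N,m)$.

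*Proof.* Combine Example 2.1 and Theorem 4.3. ∎

The rescaling of [1, Lemma 4.1] sends $p$ to $(p,1)$ on the unit ball, so it does not affect the corollary.

**Remark 6.2** *(Active-set enumeration):* The $R(N,m)$ candidates used in [6, 8] cannot be replaced by fewer than $R(N,m)/m$ analytic candidates without losing admissibility or local boundedness. For $m\le2$, not even one can be saved. When $N=m$, the shortened list of [9] has $N+2$ candidates, which is less than $L(N,N)$ for $N\ge3$. If its networks are analytic functions of $p$, its output therefore cannot be both admissible and locally bounded on $\mathcal P$. •

The proof of Theorem 4.3 uses local boundedness and rows of small norm. When $N$ and $m$ both grow, with $N=2m$ for instance, an exponential bound holds without either. Let $p^\circ$ be the data with all $A_i=0$, with $B_i=-e_m$ for $i<N$, and with $B_N=e_m$. Its rows have unit norm, so row normalization is analytic near $p^\circ$.

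**Proposition 6.3** *(No regularity, normalized rows):* Let $N\ge m$, and let $k$ be any admissible map on $\mathcal P\cap\Omega$.

1. If $0\in\Omega$, then $\deg_\Omega k\ge\frac1{m+1}\binom Nm$.
2. If $p^\circ\in\Omega$ and $m\ge2$, then $\deg_\Omega k\ge\frac1m\binom{N-1}{m-1}$.

*Proof.* For part 1, take the $\psi_b$ of Lemma 4.2 with $r=m+1$ and $j=N+1$. The rows of $p$ serve as $\lambda_1,\dots,\lambda_N$, and $\lambda_{N+1}$ is a dummy. Suppose that $\sum_b\gamma_b(p)\psi_b(1,k(p))=0$ is a relation.

As in the proof of Theorem 4.3, Lemmas 4.1 and 4.2 give $\bar p\in\Omega$ and a chamber $C$ with two properties. The rows of $\bar p$ and the inequality $z_0\ge0$ cut out $C$, and $\sum_b\gamma_b(\bar p)\psi_b$ has no zero on $C\setminus\{0\}$. Then $\bar p\in\mathcal P$ and $(1,k(\bar p))\in C$, a contradiction. Note that the polynomials used do not depend on $k$.

For part 2, let $b_i=|B_{i,m}|$, and let $\ell_i'$ be $\ell_i$ without its term in $u_m$. Near $p^\circ$, eliminating $u_m$ gives the $N-1$ constraints

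$$\ell_i'/b_i+\ell_N'/b_N<0,\qquad i<N,$$

in $m-1$ inputs. Call their data $p'$. The triple $(p',b,\ell_N')$ is an analytic coordinate system near $p^\circ$, in which $p^\circ$ has $p'=0$. The data $p$ are strictly feasible exactly when $p'$ is, and $(k_1,\dots,k_{m-1})$ is admissible for $p'$.

Suppose that the polynomials of part 1 for $(N-1,m-1)$ satisfy a relation along $k$. Fix $(b,\ell_N')$ so that its coefficients do not all vanish identically in $p'$. This contradicts part 1. ∎

Local boundedness cannot simply be removed from Theorem 4.3. For $N\le m$, the pseudoinverse solves $\ell_1=\dots=\ell_N=0$ for generic data, and so gives an admissible map of degree one.

## 7. Conclusions, Limitations, and Future Work

We have determined the least degree of a locally bounded universal formula exactly for $m\le2$ and for $N\le3$, and within a factor $m$ in general. A strictly convex design that generalizes Sontag's formula attains the upper bound, so analyticity and strict feasibility cost at most this factor. The formula of [1] does not attain it once $N\ge2$.

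Our results have three limitations.

- For $m\ge3$ and $N\ge4$, we do not know whether the optimum is $R(N,m)$ outside the class of Proposition 4.5.
- Degree is not running time. Each square root or ReLU unit can double the number of branches, and iterative solvers can approximate $k^\circ$ without listing them.
- The bounds concern exact constraint satisfaction on all of $\mathcal P\cap\Omega$. They do not restrict approximation on compact subsets of $\mathcal P$, which is the setting of the NN results in [1].

Future work could close the factor $m$, or quantify how the size of a network with too few candidates must grow as the feasibility margin shrinks.
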